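# Where Inhomogeneous Bayesian Optimization Spends Its Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhomogeneous Bayesian optimization fits a separate Gaussian process scale on each subdomain in order to sample rough subdomains more densely. Its existing theory prescribes sample sizes for designs that are assumed to be quasi-uniform. We determine the sample sizes that the algorithm itself produces. We consider expected improvement with a Matérn kernel of smoothness $\nu$, a fixed partition and a sufficiently fine initial design. The objective has a nondegenerate maximum, has smoothness $\beta_i$ inside the $i$th subdomain, and need not lie in the native space of the kernel. If $\nu>2$, the $i$th subdomain receives of order $N^{\beta_{\min}/\beta_i}$ of the first $N$ evaluations, whether or not it contains the maximizer. If $\nu\le2$, the subdomain of the maximizer receives all but $o(N)$ of them, and for non-integer $\nu$ every other subdomain receives of order $(\log N)^{d/(2\beta_i)}$. A rough subdomain without good values can thus take almost the whole budget under the Matérn-5/2 kernel and almost none of it under the Matérn-3/2 kernel.

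## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by fitting a Gaussian process (GP) to past evaluations and querying the maximizer of an acquisition function, most often the expected improvement (EI) [7]. A stationary GP treats all parts of the domain alike, although many objectives are rough in some places and smooth in others. The inhomogeneous Bayesian optimization (IBO) of Dondjio and Karvonen [5] partitions the domain and multiplies the posterior standard deviation on each subdomain by a local maximum likelihood (ML) scale. Its purpose is to send more evaluations to the rough subdomains.

However, an optimizer also has reason to stay near the maximizer. Suppose that one subdomain contains the maximizer, while another is rough but contains only poor values. Which of the two gets the budget?

This article shows that the kernel decides. For example, let $d=1$ and let the objective be smooth except for a square-root cusp in the second subdomain. With the Matérn-3/2 kernel, the subdomain of the cusp receives of order $\sqrt{\log N}$ of the first $N$ evaluations. With the Matérn-5/2 kernel used in the experiments of [5], it receives all but order $N^{1/3}$ of them.

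### 1.1 Related Work

Partitioned GP models were developed by Gramacy and Lee [6] and used for BO by Assael et al. [2]. The closest theory is that of [5, Section 4]. It gives sample sizes that suffice to push all regional EI suprema below a common level, with the exponent
$$
\frac{\min(2\beta_j-d,\,2p_j)}{\min(2\beta_i-d,\,2p_i)},\qquad p_i,p_j\in\{1,2\},
$$
between subdomains $i$ and $j$. That analysis assumes quasi-uniform designs and replaces the posterior and the best observed value by regional versions, so it does not describe a run of the algorithm. The rates for ML scales under misspecified smoothness in [8, 9] also concern prescribed designs.

For a fixed scale and an objective in the reproducing kernel Hilbert space (RKHS), EI samples densely [15], and regret rates are given in [3, 16]. Bull [3, Theorem 3] showed that EI with an ML scale can miss the maximizer permanently. In the fixed-scale RKHS setting, Wang et al. [17] and Liu [10, Theorem 2] showed that a positive fraction of the queries can stay away from the maximizer. For a quadratic peak, their results require $\nu>2$ and an initial design that contains the maximizer. For finitely many noisy alternatives, Ryzhov [13] derived the allocation of EI by balancing the logarithms of the acquisition values. We use the same principle.

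### 1.2 Methodology and Contributions

We analyze the single-kernel algorithm of [5, Section 3.1], which combines local scales with the global posterior and the global best value. Under Assumption 2.1 we obtain the following orders for the number of evaluations in subdomain $i$. The last row is proved when the roughest subdomain is unique.

| Scales | Subdomain $i$ | $\nu<2$, $\nu\ne1$ | $\nu>2$ |
|---|---|---|---|
| local | contains the maximizer | $N-o(N)$ | $N^{\beta_{\min}/\beta_i}$ |
| local | does not contain it | $(\log N)^{d/(2\beta_i)}$ | $N^{\beta_{\min}/\beta_i}$ |
| one global | does not contain it | bounded | $N$ |

For $\nu>2$ we also prove that the simple regret is at most $\exp(-cN^{2\beta_{\min}/d})$. This is superexponential, although the objective may lie outside the RKHS.

Section 3 shows that roughness in one place does not spoil the posterior mean elsewhere, and that IBO keeps its own design quasi-uniform away from the maximizer. Section 4 treats the maximizer and proves the allocation laws (Theorems 4.1, 4.6 and 4.9).

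The threshold has a simple origin. A gap of size $\rho$ in the design, at distance about $\rho$ from the maximizer, offers uncertainty $\rho^\nu$ at a loss of $\rho^2$. For $\nu\le2$ such gaps never stop being attractive. For $\nu>2$ the peak is resolved quickly, and the subdomains then compete through their scales.

## 2 Inhomogeneous Bayesian Optimization

We write $c,C$ for positive constants that do not depend on the step, $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ for $u\lesssim v\lesssim u$.

### 2.1 Gaussian Process Regression

Let $k$ be the Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$, fixed length-scale $\ell$ and $k(x,x)=1$. Put $\alpha=\nu+d/2$. The RKHS $\mathcal H$, with norm $\|\cdot\|$, is norm-equivalent to $H^\alpha(\mathbb R^d)$. Its inner product is $\langle u,v\rangle=(Pu,v)_{L^2}$, where $P$ is a positive multiple of $(2\nu/\ell^2-\Delta)^\alpha$.

We use two standard facts about the pseudodifferential operator $P$ [14, Chapter VI]. Away from the origin, its convolution kernel is a function $\Psi$ with $|\Psi(x)|\lesssim|x|^{-d-2\alpha}$. Each commutator with a smooth compactly supported function lowers the order by one.

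Let $I_Y$ denote minimum-norm interpolation on a finite set $Y$. On $\mathcal H$ it is an orthogonal projection. Given exact values of $f$ on $X=\{x_1,\dots,x_N\}$, the posterior mean is $m_N=I_Xf$, and the unscaled posterior standard deviation is
$$
s_N(x)=\sup\{u(x):u\in V_N,\ \|u\|\le1\},\qquad V_N=\{u\in\mathcal H:u|_X=0\}.\tag{2.1}
$$
Testing (2.1) with a rescaled bump function gives
$$
s_N(x)\ge c\min(1,\operatorname{dist}(x,X))^\nu.\tag{2.2}
$$

The fill distance of $Y$ in $\Omega$ is $\sup_{x\in\Omega}\operatorname{dist}(x,Y)$, and its separation radius is half the least distance between two of its points. We need the following zeros inequality [1]. If $\Omega$ is bounded with Lipschitz boundary, $Y\subset\Omega$ has sufficiently small fill distance $h$, and $u\in\mathcal H$ vanishes on $Y$, then
$$
\sup_\Omega|u|\lesssim h^\nu\|u\|,\qquad \|u\|_{H^t(\Omega)}\lesssim h^{\alpha-t}\|u\|\quad(0\le t\le\alpha).\tag{2.3}
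$$
The intermediate values of $t$ follow from the endpoints by interpolation.

### 2.2 Acquisition Function

Let a box $\mathcal X$ be the union of closed boxes $\mathcal X_0,\dots,\mathcal X_n$ with disjoint nonempty interiors, where $n\ge0$. The design $X$ is a disjoint union of sets $X_i\subset\mathcal X_i$ of sizes $N_i$. With $y_N=\max_Xf$, the local ML scales and acquisition functions are
$$
\hat\sigma_i^2=\frac{\|I_{X_i}f\|^2}{N_i},\qquad
\mathbf{EI}_i(x)=E\big(m_N(x)-y_N,\ \hat\sigma_is_N(x)\big),
$$
where $E(a,t)=\mathbb E(a+tZ)_+$ and $Z$ is standard normal.

*Step $N$* maximizes $\mathbf{EI}_i(x)$ over all pairs $(i,x)$ with $x\in\mathcal X_i$ and adds $x_{N+1}=x$ to $X_i$. Ties are broken arbitrarily. A point on an interface is thus credited to the subdomain that selected it, which ensures that the maximum exists. We denote the maximum by $e_N$, and write $N_i(N)$, and similarly for other quantities, when the step must be specified.

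The function $E$ is positively homogeneous, nondecreasing in $a$ and strictly increasing in $t$. It satisfies
$$
\max\{a_+,\,c(a+t)\}\le E(a,t)\le a_++t,\tag{2.4}
$$
$$
ct\,e^{-a^2/t^2}\le E(a,t)\le t\,e^{-a^2/(2t^2)}\qquad(a\le0<t).\tag{2.5}
$$
The bound $c(a+t)$ comes from the event $Z>1$, and (2.5) is the usual Gaussian tail estimate.

### 2.3 Objective and Initial Design

**Assumption 2.1.** The following hold.

1. *Local regularity:* $f=f_{\mathrm s}+f_0+\dots+f_n$ with $f_{\mathrm s}\in\mathcal H$. Either $f_i=0$, in which case we set $\beta_i=\alpha$, or $f_i$ is continuous, has compact support in the interior of $\mathcal X_i$, and satisfies, for some $\beta_i\in(d/2,\alpha)$,
$$
\int_{|\xi|>T}|\hat f_i(\xi)|^2\,d\xi\asymp T^{-2\beta_i}\qquad(T\ge1).\tag{2.6}
$$
Moreover, $f$ does not vanish identically on any $\mathcal X_i$.
2. *Nondegenerate maximum:* $f$ has a unique maximizer $x^\dagger$ in $\mathcal X$, and $x^\dagger\in\operatorname{int}\mathcal X_0\setminus\operatorname{supp}f_0$. Near $x^\dagger$, the function $f$ is $C^\infty$ with negative definite Hessian.
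3. *Initial design:* each initial $X_i$ has fill distance at most $\bar h$ in $\mathcal X_i$ and separation radius at least $\bar h/\varrho_0$. Here $\bar h$ is sufficiently small in terms of $f$, $k$, $\varrho_0$ and the partition.

Condition (2.6) says that the smoothness is exactly $\beta_i$. It holds for a smooth cutoff of the Weierstrass function $\sum_j2^{-j\beta_i}\cos(2^j\omega\cdot x)$ with $\omega\ne0$. It also holds for a localized cusp $|x-x_0|^{\beta_i-d/2}$ whose exponent is not an even integer. We put $\beta_{\min}=\min_i\beta_i$. Nothing is assumed about the points that the algorithm selects.

## 3 Sampling Away from the Maximizer

Fix an open ball $U$ about $x^\dagger$ of radius at most one. We take it so small that the closure of the doubled ball $2U$ lies in $\operatorname{int}\mathcal X_0\setminus\operatorname{supp}f_0$ and $f$ is smooth and strongly concave there. Define
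$$
\Omega_0=\mathcal X_0\setminus U,\qquad\Omega_i=\mathcal X_i\ \ (i\ge1),\qquad Y_i=X_i\cap\Omega_i,\qquad M_i=|Y_i|.
$$
Thus $M_i=N_i$ for $i\ge1$. Let $h_i\le2\bar h$ be the fill distance of $Y_i$ in $\Omega_i$, and let $q_i$ be its separation radius.

Call $\chi\in C_c^\infty(\operatorname{int}\Omega_i)$ *admissible* if it equals one near $\operatorname{supp}f_i$. Fix admissible functions $\chi_i$, with $\chi_0=0$ on $2U$, and put $v_i=I_{Y_i}f_i$. The constants in this section do not depend on $\bar h$.

### 3.1 Interpolation of a Rough Component

The first two estimates below are of a known type [9, 11], and we prove them in the form needed. The third adapts the interior estimates of Nitsche and Schatz [12]. It says that the large norm of $v_i$ stays where $f_i$ is rough.

**Lemma 3.1.** *Suppose that $f_i\ne0$, that $q_i\ge h_i/\varrho$, and that $h_i$ is sufficiently small in terms of $\varrho$. Then, with constants depending on $\varrho$,*
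$$
\|v_i\|\asymp h_i^{\beta_i-\alpha},\qquad\sup_{\Omega_i}|f_i-v_i|\lesssim h_i^{\beta_i-d/2},\qquad\|(1-\chi_i)v_i\|\lesssim1.
$$

*Proof.* We drop the index from $\Omega_i,Y_i,h_i,\beta_i,v_i$.

*Upper bounds.* Write $f_i=f^{\mathrm{lo}}+r$, where $f^{\mathrm{lo}}$ contains the frequencies $|\xi|\le1/h$. Summing (2.6) over dyadic shells gives $\|f^{\mathrm{lo}}\|\lesssim h^{\beta-\alpha}$ and $\|r\|_{H^t}\lesssim h^{\beta-t}$ for $0\le t<\beta$. For $t\in(d/2,\beta)$, the Sobolev embedding on balls of radius $h/\varrho$ yields
$$
\sup r^2+\sum_{y\in Y}r(y)^2\lesssim h^{-d}\big(\|r\|_{L^2}^2+h^{2t}\|r\|_{H^t}^2\big)\lesssim h^{2\beta-d}.
$$
Let $\varphi$ be smooth and supported in the open unit ball, with $\varphi(0)=1$. Put $\tilde r=\sum_{y\in Y}r(y)\varphi(\varrho(\cdot-y)/h)$. The terms have disjoint supports, so $\|\tilde r\|_{H^t}\lesssim h^{\beta-t}$ for integer $t\ge0$, and by interpolation for all $t\ge0$. Hence $g=f^{\mathrm{lo}}+\tilde r$ agrees with $f_i$ on $Y$, and
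$$
\|g\|\lesssim h^{\beta-\alpha},\qquad\|f_i-g\|_{L^2(\Omega)}\lesssim h^\beta,\qquad\sup_\Omega|f_i-g|\lesssim h^{\beta-d/2}.
$$
Since $v=I_Yg$, both $v$ and $g-v$ have norm at most $\|g\|$. Applying (2.3) to $g-v$ shows that the same three bounds hold for $v$.

*Lower bound.* We have $f_i=\chi_i(f_i-v)+\chi_iv$. Taking $L^2$ norms over the frequencies $|\xi|>T$ gives
$$
cT^{-\beta}\le Ch^\beta+CT^{-\alpha}\|v\|.
$$
For $T=\varepsilon/h$ with a small fixed $\varepsilon$, this yields $\|v\|\gtrsim h^{\beta-\alpha}$.

*Localization.* Let $\chi$ be admissible and $\theta=1-\chi$. The function $\theta^2v$ vanishes on $Y$, so $\langle v,\theta^2v\rangle=0$. The symmetric operator
$$
Q=[\chi,[\chi,P]]=\theta^2P-2\theta P\theta+P\theta^2
$$
has order $2\alpha-2$, and therefore $2\|\theta v\|^2=-(Qv,v)$.

Choose $\psi\in C_c^\infty(\operatorname{int}\Omega\setminus\operatorname{supp}f_i)$ equal to one near $\operatorname{supp}\nabla\chi$. Then
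$$
(Qv,v)=(Q\psi v,\psi v)+\big(Q(1-\psi)v,(1+\psi)v\big).
$$
The function $\psi v$ is supported in $\Omega$ and vanishes on $Y$. By (2.3) with $t=0$ and interpolation, the first term is bounded in modulus by $C\|\psi v\|_{H^{\alpha-1/2}}^2\lesssim h\|\psi v\|^2$.

The kernel of $Q(1-\psi)$ is $(\chi(x)-\chi(y))^2(1-\psi(y))\Psi(x-y)$. It vanishes when $|x-y|$ is small and when neither point is in $\Omega$. By Young's inequality, the second term is bounded in modulus by
$$
C\|v\|_{L^2(\Omega)}\|v\|_{L^2(\mathbb R^d)}\lesssim1+\|\theta v\|.
$$

There is an admissible $\chi'$ with $\chi'\psi=0$, so we have proved that
$$
\|(1-\chi)v\|\lesssim1+h^{1/2}\|(1-\chi')v\|.
$$
Iterating $\lceil2\alpha\rceil$ times gives $\|(1-\chi_i)v\|\lesssim1+h^\alpha\|v\|\lesssim1$. ∎

### 3.2 Quasi-Uniformity and Expected Improvement Decay

The size of the EI on $\Omega_i$ is governed by
$$
\Lambda_i=N_iM_i^{2\beta_i/d-1}.
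$$
This quantity is nondecreasing in time and equals $N_i^{2\beta_i/d}$ for $i\ge1$. The separation argument in the next proof follows the analysis of stabilized greedy algorithms in [18].

**Lemma 3.2.** *Suppose that Assumption 2.1 holds. There are constants $\varrho$ and $B$ such that, at every step and for every $i$:*

1. *$q_i\ge h_i/\varrho$, and hence $h_i\asymp M_i^{-1/d}$.*
2. *$\hat\sigma_i\asymp N_i^{-1/2}M_i^{(\alpha-\beta_i)/d}$ and $\|m_N\|\lesssim\max_jM_j^{\nu/d}$.*
3. *$e^{-C\Lambda_i}\le\max_{\Omega_i}\mathbf{EI}_i\le e^{-c\Lambda_i}$.*
4. *On $U$ we have $f-m_N=w_N$ for some $w_N\in V_N$ with $\|w_N\|\le B$. Moreover, $|\langle w_N,u\rangle|\lesssim\|u\|_{L^1}$ for all $u\in V_N$ supported in $U$.*

*Proof.* We first deduce parts 2–4 at a given step from part 1 at that step, for an arbitrary $\varrho$ and for $\bar h$ small in terms of $\varrho$. We then choose $\varrho$ so that part 1 propagates.

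*Part 4.* Put $g=f_{\mathrm s}+\sum_i\chi_iv_i$. Every point of $X$ in the support of $\chi_i$ belongs to $Y_i$, so $g=f$ on $X$ and $m_N=I_Xg$. Since $I_Xv_i=v_i$,
$$
w_N:=g-m_N=(1-I_X)\Big(f_{\mathrm s}-\sum_i(1-\chi_i)v_i\Big).
$$
Lemma 3.1 gives $\|w_N\|\le B$. On $2U$ we have $g=f$, and $\sup|g|\lesssim1$. Splitting $g$ with a cutoff that is supported in $2U$ and equals one near $\overline U$ shows that $|Pg|\lesssim1$ on $U$. Part 4 follows because $\langle w_N,u\rangle=\langle g,u\rangle$ for $u\in V_N$.

*Part 2.* The bound on $m_N$ follows from $\|m_N\|\le\|g\|$ and $\alpha-\beta_j<\nu$. The function $f_{\mathrm s}+\chi_iv_i$ interpolates $f$ on $X_i$, and $I_{X_i}f-f_{\mathrm s}$ interpolates $f_i$ on $Y_i$. Therefore
$$
\|v_i\|-\|f_{\mathrm s}\|\le\|I_{X_i}f\|\le\|f_{\mathrm s}\|+C\|v_i\|.
$$
If $f_i\ne0$, Lemma 3.1 gives the claim. If $f_i=0$, we use the lower bound $\|I_{X_i}f\|\ge\max_{X_i}|f|\ge c$ instead.

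*Part 3.* Choose $\delta>0$ such that $f\le f(x^\dagger)-3\delta$ on every $\Omega_i$, and put $D=\delta+\max_{\mathcal X}f-\min_{\mathcal X}f$. We have
$$
f-m_N=w_N+\sum_j\chi_j(f_j-v_j).
$$
For small $\bar h$, Lemma 3.1 and (2.3) give $|f-m_N|\le\delta$ on $\mathcal X$, and also $y_N\ge f(x^\dagger)-\delta$. Thus
$$
\delta\le y_N-m_N\le D\quad\text{on every }\Omega_i.\tag{3.1}
$$
The interior of $\Omega_i$ contains a ball of radius $ch_i$ that misses $X$. By (2.2) and (2.3), $\max_{\Omega_i}s_N\asymp h_i^\nu$, with constants independent of $\varrho$. Hence $\hat\sigma_i\max_{\Omega_i}s_N\asymp\Lambda_i^{-1/2}$, and part 3 follows from (2.5) and (3.1).

*Part 1.* Suppose that the step adds $x$ to $Y_i$, and let $x'$ maximize $s_N$ on $\Omega_i$. By (3.1), the optimality of $x$ and homogeneity,
$$
E\big(-\delta,\hat\sigma_is_N(x)\big)\ge E\big(-D,\hat\sigma_is_N(x')\big)\ge E\big(-\delta,\tfrac\delta D\hat\sigma_is_N(x')\big).
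$$
Whatever the value of $\hat\sigma_i>0$, this gives $s_N(x)\ge(\delta/D)s_N(x')\ge ch_i^\nu$.

Put $\vartheta=\min(\nu,1)/2$. The embedding $H^{d/2+\vartheta}\subset C^\vartheta$, together with (2.1) and (2.3), gives
$$
s_N(x)\le Ch_i^{\nu-\vartheta}\operatorname{dist}(x,Y_i)^\vartheta.
$$
Thus $\operatorname{dist}(x,Y_i)\ge c_*h_i$, where $c_*$ depends on neither $\varrho$ nor $\bar h$. Fill distances do not increase, so part 1 holds by induction with $\varrho=\max(2\varrho_0,2/c_*)$. ∎

## 4 Sampling Allocation of the Sequential Algorithm

Assumption 2.1 is in force throughout this section, and constants may now depend on the initial design.

### 4.1 Estimates for Every Kernel Smoothness

Lemma 3.2(3) gives
$$
e_N\ge e^{-C\Lambda_j}\ \text{ for all }j,\qquad e_N\le e^{-c\Lambda_i}\ \text{ if step $N$ adds a point to }Y_i.\tag{4.1}
$$

**Theorem 4.1.** *For every $\nu>0$ and all $i,j\ge0$, we have $M_i^{2\beta_i/d}\lesssim\Lambda_j$. In particular,*
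$$
N_i\asymp N_j^{\beta_j/\beta_i}\qquad\text{for all }i,j\ge1.
$$

*Proof.* The first claim is trivial while $Y_i$ is the initial set. Otherwise, let $N'<N$ be the last step that enlarged $Y_i$. By (4.1),
$$
(M_i(N)-1)^{2\beta_i/d}\le\Lambda_i(N')\lesssim\Lambda_j(N')\le\Lambda_j(N).
$$
The second claim follows by symmetry. ∎

It remains to compare these subdomains with $\mathcal X_0$. Call step $N$ *inner* if $x_{N+1}\in U$, and put $p_N=s_N(x_{N+1})$. For small $\bar h$, a best observed point always lies in the half-size ball $\frac12U$.

Let $\varsigma=cN_0^{-1/2}$, with $c$ so small that $\varsigma\le\min(1,\hat\sigma_0)$. By Lemma 3.2(4) and (2.4), the following hold on $U$:
$$
|f-m_N|\le Bs_N,\qquad m_N-y_N\le e_N,\qquad m_N-y_N+\varsigma s_N\le Ce_N.\tag{4.2}
$$
At an inner step we also have
$$
e_N\le y_{N+1}-y_N+(B+\hat\sigma_0)p_N.\tag{4.3}
$$

We count inner steps with a localized form of the determinant argument in [4, 19].

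**Lemma 4.2.** *Fix $\mu\in(0,\nu)$. Consider a sequence of points of $U$ that lie in a ball of radius $\rho$. At most $C+C(\rho^\mu/\varepsilon)^{d/\nu}$ of them have unscaled posterior standard deviation at least $\varepsilon$ given their predecessors in the sequence.*

*Proof.* We may assume that $\rho\le1$. Discarding the other points only increases the standard deviations. The kernel matrix of the remaining $J$ points therefore has determinant at least $\varepsilon^{2J}$. Let $\lambda_1\ge\dots\ge\lambda_J$ be its eigenvalues, and let $l_0$ be the dimension of the space of polynomials of degree at most $\alpha$.

For $l\ge l_0$, cover the ball by at most $l/l_0$ cubes of side $C\rho l^{-1/d}$. On each cube, the $L^2$ projection onto these polynomials approximates $u\in\mathcal H$ uniformly within $C\rho^\nu l^{-\nu/d}\|u\|$, by the Bramble–Hilbert lemma. By duality, all $k(\cdot,x)$ with $x$ in the ball lie within $C\rho^\nu l^{-\nu/d}$ of one subspace of dimension at most $l$. Hence
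$$
\sum_{j>l}\lambda_j\lesssim J\rho^{2\nu}l^{-2\nu/d}.
$$
Taking $l=\lfloor j/2\rfloor$ gives $\lambda_j\lesssim J\rho^{2\nu}j^{-1-2\nu/d}$ for $j>2l_0$, while $\lambda_j\le J$ for all $j$. Multiplying these bounds and using $J!\ge(J/e)^J$, we obtain
$$
\varepsilon\lesssim\rho^{\nu(1-2l_0/J)}J^{-\nu/d}.
$$
The exponent of $\rho$ is at least $\mu$ once $J$ exceeds a constant. ∎

Take $\rho=1$ in the lemma and note that the increments of $y_N$ have a bounded sum. It follows that, for any $K\ge1$, all but $C\sqrt K$ inner steps satisfy
$$
p_N\le K^{-\nu/(2d)}\qquad\text{and}\qquad y_{N+1}-y_N\le K^{-1/2}.\tag{4.4}
$$

### 4.2 Kernel Smoothness Above Two

Let $\nu>2$ and fix $\mu\in(2,\nu)$. By (2.3), the $C^2(\mathcal X_0)$ norm of $w_N$ tends to zero with $\bar h$, uniformly in $N$. The Hessian of $m_N$ on $U$ therefore lies between $-CI$ and $-cI$. The maximizer $z_N$ of $m_N$ over $U$ lies in $\frac12U$ and satisfies $m_N(z_N)\ge y_N$.

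**Lemma 4.3.** *At every step, $f(x^\dagger)-y_N\lesssim N_0e_N$. If $N\le N'$ and step $N'$ is inner, then*
$$
|x_{N'+1}-z_N|^2\lesssim\min\big(1,\|m_{N'}-m_N\|^2\big)\,N_0(N)\,e_N+M_0(N')^{\nu/d}\,p_{N'}.\tag{4.5}
$$

*Proof.* Let $G$ be the maximum of $|\nabla u(z_N)|$ over the unit ball of $V_N$. Choose a maximizing $u$ with $u(z_N)\ge0$. At distance $t$ from $z_N$ in the direction of $\nabla u(z_N)$, we have $s_N\ge tG-Ct^2$ and $m_N-y_N\ge-Ct^2$. Taking $t=c\varsigma G$ in (4.2) gives
$$
G^2\lesssim N_0e_N.\tag{4.6}
$$
By strong concavity,
$$
f(x^\dagger)-f(z_N)\lesssim|\nabla f(z_N)|^2=|\nabla w_N(z_N)|^2\le B^2G^2.
$$
By (4.2), $f(z_N)-y_N\le e_N+Bs_N(z_N)\lesssim e_N/\varsigma$. These bounds prove the first claim.

The functions $m_{N'}-m_N$ and $w_N-w_{N'}$ lie in $V_N$ and agree on $U$. Hence
$$
|z_{N'}-z_N|\lesssim|\nabla(m_{N'}-m_N)(z_N)|\le\min\big(2B,\|m_{N'}-m_N\|\big)G.\tag{4.7}
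$$

Now consider step $N'$, and write $a=m_{N'}(x_{N'+1})-y_{N'}$ and $t=\hat\sigma_0p_{N'}$. Then $m_{N'}(z_{N'})-y_{N'}\le e_{N'}\le a_++t$, so
$$
|x_{N'+1}-z_{N'}|^2\lesssim m_{N'}(z_{N'})-m_{N'}(x_{N'+1})\le(-a)_++t.
$$
If $a<0$, then $e^{-C\Lambda_0}\le te^{-a^2/(2t^2)}$ by (4.1) and (2.5). Since $t\le\hat\sigma_0\le e^{C\Lambda_0}$, this gives $-a\lesssim t\sqrt{\Lambda_0}$. Finally, $\hat\sigma_0\sqrt{\Lambda_0}\asymp M_0^{\nu/d}$. Thus $|x_{N'+1}-z_{N'}|^2\lesssim M_0^{\nu/d}p_{N'}$, and (4.5) follows from (4.6) and (4.7). ∎

The next lemma shows that the peak is resolved superlinearly. Fix $\kappa\in(1,\mu/2)$ and put $A=(1+\mu/2)/(\mu/2-\kappa)$. The next two proofs compare an acquisition with its value at a later query, and divide time into blocks on which the mean changes little. Liu [10, Lemma 6] uses both devices for GP-UCB.

**Lemma 4.4.** *Let $R\ge B+2$, and let $\mathcal T$ be a finite interval of steps whose first step has $e_N\le R^{-A}$. Suppose that $\hat\sigma_0\le R$ and $e_N\ge e^{-R}$ on $\mathcal T$, and that*
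$$
|x_{N'+1}-z_N|^2\le R(e_N+p_{N'})\tag{4.8}
$$
*whenever $N\le N'$ lie in $\mathcal T$ and $N'$ is inner. Then at most $C\log R$ inner steps of $\mathcal T$ have $p_N\le R^{-A}$.*

*Proof.* For each such step, put
$$
t_N=\max\Big(p_N,\ \min_{N''\in\mathcal T,\,N''\le N}e_{N''}\Big)\in[e^{-R},R^{-A}].
$$
Let $\varepsilon_j=R^{-A\kappa^j}$, and assign the step to class $j\ge0$ if $\varepsilon_{j+1}<t_N\le\varepsilon_j$. At most $C\log R$ classes are nonempty, so it suffices to bound the size of each by a constant.

Let $\tau_1<\tau_2<\cdots$ be the steps in class $j$. Apply (4.8) from the first step of $\mathcal T$ with $e_N\le\varepsilon_j$. It shows that all points $x_{\tau_l+1}$ lie in a ball of radius $\rho=(2R\varepsilon_j)^{1/2}$. With $\eta=\varepsilon_{j+1}/(5R)$, the choice of $A$ gives $\rho^\mu\lesssim\eta$.

The design at step $\tau_{l-1}$ contains $x_{\tau_{l'}+1}$ for all $l'\le l-2$. Applying Lemma 4.2 separately to the even and the odd indices, we find that
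$$
s_{\tau_{l-1}}(x_{\tau_l+1})\le\eta
$$
for all but $C$ indices $l$. If the class is larger than a suitable constant, this holds for two consecutive indices $l-1$ and $l$.

Put $N=\tau_{l-1}$ and $N'=\tau_l$. Then $p_N$, $s_N(x_{N'+1})$ and $p_{N'}$ are all at most $\eta$. By (4.2) and (4.3),
$$
f(x_{N'+1})-y_N-R\eta\le m_N(x_{N'+1})-y_N\le e_N\le y_{N+1}-y_N+2R\eta.
$$
Hence $y_{N'+1}-y_{N'}\le3R\eta$, and (4.3) gives $e_{N'}\le5R\eta=\varepsilon_{j+1}$. Then $t_{N'}\le\varepsilon_{j+1}$, which contradicts the fact that $N'$ is in class $j$. ∎

**Lemma 4.5.** *If $\nu>2$, then $N_0\lesssim M_0$.*

*Proof.* Fix a time $N^\circ$ and put $K=N_0(N^\circ)$ and $M=M_0(N^\circ)$. We may assume that $K$ is large. Let $b=1+A(1+2\alpha/d)$.

*First, some step $N_*$ has $N_0(N_*)\le K/2$ and $e_{N_*}\le K^{-b}$.* Suppose not. Put $L=\lceil\log K\rceil$ and consider the steps with $N_0\le K/2$. By (4.1), $M_i\lesssim L$ for every $i$ throughout this period. The period therefore contains at least $K/3$ inner steps, and $\|m_N\|\lesssim L^{\nu/d}$ on it.

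Select at least $K/(4L)$ disjoint intervals in this period, each beginning with an inner step and containing exactly $L$ inner steps. For $N\le N'$ we have $\|m_{N'}-m_N\|^2=\|m_{N'}\|^2-\|m_N\|^2$. So on at least half of the intervals,
$$
\|m_{N'}-m_N\|^2\lesssim L^{1+2\nu/d}/K\quad\text{for all }N,N'\text{ in the interval}.
$$
Only $C\sqrt K$ inner steps violate (4.4), so one of these intervals contains no such step.

On that interval, the hypotheses of Lemma 4.4 hold with $R=L^{2+2\nu/d}$. Indeed, (4.5) gives (4.8), Lemma 3.2(2) gives $\hat\sigma_0\le R$, and $e_N>K^{-b}\ge e^{-R}$. By (4.3) and (4.4), both $e_N$ and $p_N$ are at most $R^{-A}$ at every inner step of the interval. The lemma then gives $L\lesssim\log L$, a contradiction.

*Second, we count the inner steps in $[N_*,N^\circ)$.* There are at least $K/2-M$ of them. On this interval $\Lambda_0\le K^{2\alpha/d}$. By Lemma 3.2(2), (4.1) and (4.5), Lemma 4.4 applies with $R=K^{1+2\alpha/d}$. It shows that at most $C\log K$ of the steps have $p_N\le R^{-A}=K^{1-b}$.

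For the others, (4.5) gives
$$
|x_{N+1}-z_{N_*}|^2\lesssim K^{1-b}+M^{\nu/d}p_N\lesssim M^{\nu/d}p_N.
$$
By Lemma 4.2, at most $CM$ of them have $M^{\nu/d}p_N>1$. Those with $2^{-j-1}<M^{\nu/d}p_N\le2^{-j}$ select points in a ball of radius $C2^{-j/2}$, so their number is at most
$$
C+CM\,2^{-j(\mu/2-1)d/\nu}.
$$
Only $0\le j\le C\log K$ can occur. Since $\mu>2$, summation gives $K/2-M\lesssim M+\log K$, and hence $K\lesssim M$. ∎

**Theorem 4.6.** *Suppose that Assumption 2.1 holds and $\nu>2$. Then, as $N\to\infty$,*
$$
N_i\asymp N^{\beta_{\min}/\beta_i}\quad(0\le i\le n),\qquad f(x^\dagger)-y_N\le\exp\big(-cN^{2\beta_{\min}/d}\big).
$$

*Proof.* By Lemma 4.5, $M_i\asymp N_i$ and $\Lambda_i\asymp N_i^{2\beta_i/d}$ for every $i$, including $i=0$. Theorem 4.1 then shows that all the numbers $N_i^{\beta_i}$ are of the same order. The first claim follows from $\sum_iN_i=N$.

Take $i$ with $\beta_i=\beta_{\min}$, and let $N'<N$ be the last step that enlarged $Y_i$. Then $M_i(N')\asymp N$. Lemma 4.3 and (4.1) give
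$$
f(x^\dagger)-y_N\le f(x^\dagger)-y_{N'}\lesssim N\exp\big(-cN^{2\beta_{\min}/d}\big),
$$
and the prefactor is absorbed by decreasing $c$. ∎

The realized exponent between two subdomains is thus $\beta_j/\beta_i$. Unlike the sufficient exponent of [5], it involves neither the dimension nor the regional maximizers. A subdomain that is strictly rougher than the rest receives a fraction of the budget tending to one, however poor its values are.

### 4.3 Kernel Smoothness at Most Two

**Lemma 4.7.** *If $\nu\le2$, then $e_N\ge e^{-CN_0}$.*

*Proof.* Fix a unit vector $\omega$. For a small $c$, the open balls with radii $\rho_j=c2^{-j}$ and centers $x^\dagger+3\rho_j\omega$, where $0\le j\le N_0$, are disjoint and lie in $U$. One of them misses $X$. At its center $x$, (2.2) gives $s_N(x)\gtrsim\rho_j^\nu\ge\rho_j^2$. Therefore
$$
y_N-m_N(x)\le C\rho_j^2+Bs_N(x)\lesssim s_N(x).
$$
By (2.5), $e_N\ge c\varsigma s_N(x)e^{-C/\varsigma^2}\ge e^{-CN_0}$. ∎

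The sharp allocation requires a polynomial lower bound. The estimate $|w_N|\le Bs_N$ cannot provide it, because $\hat\sigma_0$ tends to zero. We show instead that $w_N$ gains regularity at the best observed point, using a variant of Widman's hole-filling argument [20].

We need the following Hardy inequality [21]. If $\nu=\alpha-d/2$ is not an integer and $v\in\mathcal H$ vanishes near the origin, then
$$
\int|x|^{-2\alpha}v(x)^2\,dx\lesssim\|v\|^2.\tag{4.9}
$$

**Lemma 4.8.** *If $\nu<2$ and $\nu\ne1$, then $e_N\ge N^{-C}$ for all large $N$.*

*Proof.* Place the origin at a best observed point and write $w=w_N$. Then $w(0)=0$, $m_N(0)=y_N$, and $w$ is bounded in $C^\nu$ by Sobolev embedding. Adding the last inequality of (4.2) at $x$ and at $-x$ gives, for $|x|\le c$,
$$
\varsigma s_N(x)\lesssim|x|^2+|w(x)+w(-x)|+e_N\lesssim|x|^\nu+e_N.\tag{4.10}
$$
Let $J=\lceil C_1\log N\rceil$, where $C_1$ is chosen at the end.

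*Large gradient.* Suppose that $\nu>1$ and $G=|\nabla w(0)|>4^{-J}$. At distance $t$ from the origin in the direction of the gradient, $Bs_N\ge w\ge Gt-Ct^\nu$. Thus (4.10) gives $\varsigma Gt\lesssim t^\nu+e_N$. The choice $t^{\nu-1}=c\varsigma G$ yields $e_N\gtrsim(\varsigma G)^{\nu/(\nu-1)}$, which proves the claim.

In all remaining cases,
$$
|w(x)|\lesssim\max(|x|,4^{-J})^\nu.\tag{4.11}
$$

*Dyadic decomposition.* Let $\zeta$ be smooth, equal to one for $|x|\le1$ and zero for $|x|\ge3/2$. Put $\zeta_j=\zeta(2^j\cdot)$ and define the partition of unity
$$
\phi_0=1-\zeta_1,\qquad\phi_j=\zeta_j-\zeta_{j+1}\ \ (0<j<2J),\qquad\phi_{2J}=\zeta_{2J}.
$$
Set $u_j=\phi_jw\in V_N$ and $a_j=\|u_j\|$. Let $S_j=\{2^{-j-2}<|x|<2^{1-j}\}$, with the inner restriction omitted for $j=2J$. For $j\ge1$ and $u\in\mathcal H$, scaling gives
$$
\|\phi_ju\|\lesssim|u|_{H^\alpha(S_j)}+2^{j\alpha}\|u\|_{L^2(S_j)},\tag{4.12}
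$$
where $|\cdot|_{H^\alpha}$ is the Sobolev–Slobodeckij seminorm. By (4.11), $a_j\lesssim1$ for all $j$.

Scaling and the Poincaré inequality also give $\sup|u_j|\lesssim2^{-j\nu}a_j$. For $l\ge j+3$, the supports of $u_j$ and $u_l$ are at least $2^{-j-2}$ apart, so the bound on $\Psi$ yields
$$
|\langle u_j,u_l\rangle|\lesssim2^{2\alpha j}\sup|u_j|\,\|u_l\|_{L^1}\lesssim2^{-(l-j)(\nu+d)}a_ja_l.
$$
Using Cauchy–Schwarz for nearby indices, we obtain $|\langle u_j,u_l\rangle|\lesssim2^{-|j-l|}a_ja_l$ for all $j,l$.

*Hole filling.* Put $b_t=\sum_{|j-J|=t}a_j^2$. Let $j_0\ge1$ be a fixed integer so large that $\operatorname{supp}\zeta_{j_0}\subset U$ wherever the origin lies in $\frac12U$. For $1\le r\le J-j_0$, let $v=\sum_{|j-J|\le r}u_j$.

This function lies in $V_N$, is supported in $U$ and vanishes near the origin. Moreover, $\phi_jv=u_j$ for $|j-J|<r$. The sets $S_j$ have bounded overlap, so (4.9) and (4.12) give
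$$
\sum_{t<r}b_t\lesssim\|v\|^2=\langle w,v\rangle-\sum_{|j-J|\le r<|l-J|}\langle u_j,u_l\rangle.
$$
By Lemma 3.2(4), $|\langle w,v\rangle|\lesssim\|v\|_{L^1}\lesssim2^{r-J}$. In the double sum we use $a_ja_l\le a_j^2+a_l^2$ and
$$
|j-l|\ge(r-|j-J|)+(|l-J|-r).
$$
We conclude that
$$
\sum_{t<r}b_t\le CJ\min(1,2^{r-J})+C\sum_t2^{-|t-r|}b_t.
$$
This also holds for $r>J-j_0$, because the left side is always at most $CJ$.

Multiply by $\theta^r$, where $3/4\le\theta<1$, and sum over all $r\ge1$. With $\Sigma=\sum_t\theta^tb_t$, the result is
$$
\frac\theta{1-\theta}\,\Sigma\le C_\theta J\theta^J+C\Sigma,
$$
where the last constant does not depend on $\theta$. Fixing $\theta$ close enough to one gives $a_J^2\le\Sigma\lesssim J\theta^J$.

*Conclusion.* On the annulus $\frac34 2^{-J}\le|x|\le2^{-J}$ we have $w=u_J$. By a volume count, this annulus contains a point at distance at least $c2^{-J}N^{-1/d}$ from $X$. Apply (2.2) and the first inequality of (4.10) there, and multiply by $2^{J\nu}$:
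$$
N^{-1/2-\nu/d}\lesssim2^{-(2-\nu)J}+(J\theta^J)^{1/2}+2^{J\nu}e_N.
$$
Neither $\theta$ nor the implied constant depends on $C_1$. For large $C_1$ the first two terms on the right are negligible, and the claim follows. ∎

**Theorem 4.9.** *Suppose that Assumption 2.1 holds and $\nu\le2$. Then $N_0/N\to1$, and only finitely many points of $X_0$ ever lie outside $U$. For every $i\ge1$,*
$$
(\log N)^{d/(2\beta_i)}\lesssim N_i\lesssim N^{d/(2\beta_i)}.
$$
*If moreover $\nu\notin\{1,2\}$, then*
$$
N_i\asymp(\log N)^{d/(2\beta_i)}.
$$

*Proof.* By (4.1) and Lemma 4.7, $\Lambda_i\lesssim N_0$ whenever $Y_i$ is enlarged. For $i=0$ this reads $M_0^{2\beta_0/d-1}\lesssim1$, so $M_0$ stays bounded. For $i\ge1$ it gives $N_i\lesssim N^{d/(2\beta_i)}=o(N)$. If $\nu\notin\{1,2\}$, the same argument with Lemma 4.8 gives $N_i^{2\beta_i/d}\lesssim\log N$.

For the lower bound, note that $\hat\sigma_0$ is bounded and that, for large $N$, at least $N/2$ of the earlier steps are inner. One of them, say $N'$, satisfies (4.4) with $K=N$. By (4.3), $e_{N'}\lesssim N^{-c}$. Then (4.1) gives $\Lambda_i(N)\ge\Lambda_i(N')\gtrsim\log N$. ∎

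The dependence on $\beta_i$ in both regimes is due to the local scales, as the following comparison shows.

**Corollary 4.10.** *Let $f$ satisfy parts 1 and 2 of Assumption 2.1, with exactly one index attaining $\beta_{\min}<\alpha$. Run EI with a single ML scale on $\mathcal X$, from an initial design that satisfies part 3 for the trivial partition. If $\nu>2$, every $\mathcal X_i$ contains of order $N$ of the first $N$ points. If $\nu\le2$, every $\mathcal X_i$ with $i\ge1$ is visited finitely often.*

*Proof.* By the triangle inequality, $\sum_if_i$ satisfies (2.6) with exponent $\beta_{\min}$. Thus Assumption 2.1 holds for the trivial partition, with the same ball $U$. For $\nu>2$, Lemmas 3.2(1) and 4.5 show that of order $N$ points lie in $\mathcal X\setminus U$ and are quasi-uniform there. For $\nu\le2$, Theorem 4.9 applies. ∎

## 5 Conclusions

We determined how IBO divides its evaluations on a fixed partition. Among the subdomains without the maximizer, the algorithm keeps the numbers $N_i^{\beta_i}$ of the same order for every Matérn kernel. For $\nu>2$ the subdomain of the maximizer obeys the same law, so the roughest subdomains dominate. For $\nu\le2$ the subdomain of the maximizer takes almost the whole budget. Local scales then keep the other subdomains under slow exploration, whereas a single ML scale abandons them.

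The results are asymptotic and assume exact evaluations, exact maximization of the acquisition and no nugget. At $\nu\in\{1,2\}$ we have identified the dominant subdomain, but not the exact order of the other sample sizes. The proofs also need a fine initial design and roughness that stays away from the interfaces. Removing these two conditions, and treating the recursively updated partitions of [5], remain open.

## References

1. R. Arcangéli, M. C. López de Silanes and J. J. Torrens, *An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing*, Numer. Math. 107 (2007).
2. J.-A. M. Assael, Z. Wang, B. Shahriari and N. de Freitas, *Heteroscedastic treed Bayesian optimisation*, arXiv:1410.7172.
3. A. D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res. 12 (2011).
4. R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. 37 (2013).
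5. O. Dondjio and T. Karvonen, *Bayesian optimization for inhomogeneous functions via locally adaptive kernels*, arXiv:2611.30653.
6. R. B. Gramacy and H. K. H. Lee, *Bayesian treed Gaussian process models with an application to computer modeling*, J. Amer. Statist. Assoc. 103 (2008).
7. D. R. Jones, M. Schonlau and W. J. Welch, *Efficient global optimization of expensive black-box functions*, J. Global Optim. 13 (1998).
8. T. Karvonen and F. Bachoc, *Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification*, preprint, 2025.
9. T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä, *Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions*, SIAM/ASA J. Uncertain. Quantif. 8 (2020).
10. Y. Liu, *Bounded cumulative regret of GP-UCB at critical Matérn smoothness*, arXiv:2612.50813.
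11. F. J. Narcowich, J. D. Ward and H. Wendland, *Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions*, Constr. Approx. 24 (2006).
12. J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp. 28 (1974).
13. I. O. Ryzhov, *On the convergence rates of expected improvement methods*, Oper. Res. 64 (2016).
14. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
15. E. Vazquez and J. Bect, *Convergence properties of the expected improvement algorithm with fixed mean and covariance functions*, J. Statist. Plann. Inference 140 (2010).
16. E. Vazquez and S. Petit, preprint on the simple regret of fixed-prior expected improvement, 2026, as cited in [5, 10].
17. J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland and C. G. Petra, *On the cumulative regret of efficient global optimization*, arXiv:2603.25311, revised version.
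18. T. Wenzel, G. Santin and B. Haasdonk, *A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution*, J. Approx. Theory 262 (2021).
19. T. Wenzel, G. Santin and B. Haasdonk, *Analysis of target data-dependent greedy kernel algorithms: Convergence rates for f-, f·P- and f/P-greedy*, Constr. Approx. 57 (2023).
20. K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. 5 (1971).
21. D. Yafaev, *Sharp constants in the Hardy–Rellich inequalities*, J. Funct. Anal. 168 (1999).
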